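\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\pdra}{\mathbin{{-}\!\!\!{<}}}
\newcommand{\apdra}{\mathbin{{=}\!\!{<}}}
\newcommand{\br}{\mathbin{\trianglerighteq}}
\newcommand{\abr}{\mathbin{\underline{\blacktriangleright}}}
\newcommand{\mand}{\mathbin{\vartriangle}}
\newcommand{\dia}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\title{Agendas as open sets:\\ a short proof and a correction of a correspondence result}
\author{Claude}
\date{Autonomous unpublished manuscript}

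\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a corrected form of the main correspondence result of Conradie, Manoorkar, Palmigiano, Tzimoulis and Wijnberg, which matches eleven conditions on agents and issues with axioms of a two-sorted logic of deliberation. The proof rests on the fact that an open set is the union of the basic sets it contains. Eight of the equivalences hold with the published axioms in every heterogeneous algebra, distributive or not. The other three are proved for frames and for \emph{linked} algebras, whose two substitution connectives come from the same relation, as the original proof also presupposes. For two of these three, the published axiom is incorrect, and we replace it. Finally, we consider the eight conditions which those authors list as undefinable. Seven are undefinable over all heterogeneous algebras but definable over frames and linked algebras, and the eighth is definable without restriction.
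\end{abstract}

\section{Introduction}

In the logical study of deliberation, an agent can be described by her \emph{interrogative agenda}, that is, by the issues she takes to matter. Conradie, Manoorkar, Palmigiano, Tzimoulis and Wijnberg \cite{source} build a logic of agendas and coalitions on this idea. Its connectives come from three relations: influence $I$, relevance $R$, and substitution $S$. Their main technical result \cite[Proposition 21]{source} supplies axioms for eleven conditions on these relations. Its companion \cite[Proposition 22]{source} asserts that eight further conditions are not definable. The only proof of the main result known to us is the original one. It consists of eleven separate chains of equivalences, ten of which end by invoking a result on primitive inequalities from unified correspondence theory \cite[Proposition 37]{greco}.

The present paper gives a direct proof. We regard an agenda as a basic open set of issues. For each agent, relevance and substitution are then open relations, and two of the connectives test whether a basic set lies inside them. Eight of the eleven equivalences become instances of a single observation:
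\begin{equation}\tag{$*$}\label{star}
\text{an open set $A$ is contained in $B$ iff every basic set contained in $A$ is contained in $B$.}
\end{equation}
The other three take a few lines each. We use only the basic properties of canonical extensions, in terms of which the result is stated. No correspondence or canonicity theorem is needed, and neither is distributivity or any result of \cite{source}.

The two propositions cannot be proved word for word, because parts of them are false. In Proposition~21, the axioms of items 2 and 4 fail on finite frames which satisfy the corresponding conditions. We prove the other nine items with their published axioms, and give correct axioms for these two. For items 2, 4 and 6 we assume that the algebra is \emph{linked} (Definition~\ref{def:linked}). This identity is part of the definition of the concrete connectives in \cite[Section 5]{source} and is used in the original proof of item 6; we show that, if it is dropped, no axioms define these three conditions. As for Proposition~22, we prove items 1--7 for the class of all heterogeneous algebras, by one construction applied to two finite frames. These seven items are false for the full language on frames, and item 8 is false in both settings.

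Several ingredients come from earlier work. Connectives which test the inclusion of a set in a relation are the window, or sufficiency, operators of Humberstone \cite{humberstone} and of Gargov, Passy and Tinchev \cite{gpt}. It is known that, together with the ordinary modalities, they define the universal modality and many new frame conditions \cite{gpt,goranko}; our terms $Z$ and $G$ adapt this device. Linked algebras are a two-sorted analogue of the mixed algebras of D\"untsch and Or{\l}owska \cite{do}. The closest work is that of D\"untsch, Gruszczy\'nski and Mench\'on \cite{dgm,dgm2} on ternary relations in the one-sorted Boolean setting. In particular, they recover a relation as a union of products of sets \cite[Proposition 5.3]{dgm}, and they collapse a two-element identity relation to prove undefinability \cite[Theorem 4.8]{dgm}, as we do with our first frame. The use of topology to treat correspondence and canonicity together is familiar from Sambin and Vaccaro \cite{sv}.

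\paragraph{Structure of this paper.} Section~\ref{sec:prelim} recalls the framework and translates its connectives into statements about sets of issues. Section~\ref{sec:main} proves the main result, and Section~\ref{sec:further} settles the eight further conditions. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

In this section, we recall the structures of \cite[Sections 5 and 6]{source} and prove the one lemma we need.

\subsection{Heterogeneous algebras and their relations}

A \emph{heterogeneous algebra} $\HH$ consists of a Boolean algebra $(\CC,\wedge,\vee,\neg,0,\top)$ of coalitions, a bounded lattice $(\DD,\sqcap,\sqcup,\bot,\tau)$ of agendas, and operations such that, for all $c,d\in\CC$ and $e,f\in\DD$,
\begin{equation}\label{adj}
\begin{gathered}
\Diamond c\le e\iff c\le\blacksquare e,\qquad e\le{\rhd}c\iff c\le{\blacktriangleright}e,\\
c\pdra f\le e\iff c\le e\star f\iff c\apdra e\le f,\\
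e\le c\br f\iff c\le e\abr f\iff c\mand e\le f,\\
\dia{I^{-1}}c\le d\iff c\le[I]d,\qquad \dia{I}c\le d\iff c\le[I^{-1}]d,
\end{gathered}
\end{equation}
where $[I]=\neg\dia{I}\neg$ and $[I^{-1}]=\neg\dia{I^{-1}}\neg$.\footnote{The four influence modalities are the dotted diamonds and boxes of \cite{source}, and $\br$, $\abr$ are its barred triangles. We order the arguments of $\star$ as in the proof of \cite[Proposition 21]{source}. Section 5 of \cite{source} uses the opposite order. Among the published axioms, this matters only for item 11.} The letters $c,d$ always range over $\CC$, and $e,f,g$ over $\DD$. An \emph{axiom} is an inequality between terms of the same sort, and it is \emph{valid} if it holds for all values of its variables.

The relations of $\HH$ are defined on its canonical extension $\HH^\delta$, about which we use the following standard facts \cite{jt,gh,dgp}. The lattices $\CC^\delta\supseteq\CC$ and $\DD^\delta\supseteq\DD$ are complete. The first is a Boolean algebra join-generated by its set $J$ of atoms, the \emph{agents} $i,j$. The second is meet-generated by its set $M$ of completely meet-irreducible elements, the \emph{issues} $m,n,o$. The extended operations still satisfy \eqref{adj}.\footnote{Left adjoints are extended by $\sigma$-extension and right adjoints by $\pi$-extension. By density, it is enough to check each law on closed and open elements. For example, if $k$ is closed and $x,y$ are open, then by compactness each of $k\pdra y\le x$, $k\le x\star y$ and $k\apdra x\le y$ holds iff $c\le e\star f$ for some $c\ge k$, $e\le x$ and $f\le y$.} Agents are meets of elements of $\CC$ and issues are joins of elements of $\DD$, so the definition of the extended operations gives
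\begin{equation}\label{ext}
m=\bigsqcup_{e\le m}e,\qquad
\blacksquare m=\bigvee_{e\le m}\blacksquare e,\qquad
m\star n=\bigvee_{e\le m,\ f\le n}e\star f,\qquad
j\br n=\bigsqcup_{j\le c,\ f\le n}c\br f.
\end{equation}
The three relations are defined by
\[
jIi\iff j\le\dia{I}i,\qquad mRj\iff\Diamond j\le m,\qquad S(m,j,n)\iff j\pdra n\le m.
\]
The influence modalities then have their usual Kripke meaning; for instance, $j\le[I]c$ iff $i\le c$ whenever $jIi$. For $X\subseteq M$, we write
\begin{align*}
R_j&:=\{m\mid mRj\}, & S_j&:=\{(m,n)\mid S(m,j,n)\},\\
L_j&:=\{m\mid (m,m)\in S_j\}, & \dia{S_j}X&:=\{m\mid (m,n)\in S_j\text{ for some }n\in X\}.
\end{align*}

\begin{definition}\label{def:linked}
$\HH$ is \emph{linked} if $j\br n=j\pdra n$ for all $j\in J$ and $n\in M$.
\end{definition}

A \emph{frame} $\FF=(J,M,I,R,S)$ consists of two sets and three relations of the above types. Its algebra $\FF^+$ has $\CC=\mathcal P(J)$, with the Kripke modalities of $I$, and $\DD=(\mathcal P(M),\supseteq)$. Here $\Diamond c$ and ${\rhd}c$ are the intersection and the union of the sets $R_j$ for $j\in c$. Likewise, $c\pdra f$ and $c\br f$ are the intersection and the union of the sets $\dia{S_j}\{n\}$ for $j\in c$ and $n\in f$. The other operations are determined by \eqref{adj}. If points are identified with singletons, then \eqref{ext} and $j\br n=j\pdra n$ hold trivially in $\FF^+$. Hence all our arguments about linked algebras apply to frames, with $\FF^+$ in the role of both $\HH$ and $\HH^\delta$.

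\subsection{Agendas as open sets}

Let $\hat e:=\{m\in M\mid e\le m\}$. Since $e=\bigsqcap\hat e$, we have $e\le f$ iff $\hat f\subseteq\hat e$. Moreover, $\hat\tau=\varnothing$, $\hat\bot=M$ and $\widehat{e\sqcup f}=\hat e\cap\hat f$. So the sets $\hat e$ form a base for a topology on $M$, and the \emph{boxes} $\hat e\times\hat f$ form a base for $M\times M$. By \eqref{ext},
\begin{equation}\label{order}
n\le m\quad\text{iff}\quad\text{every basic neighbourhood of $n$ contains $m$.}
\end{equation}

\begin{lemma}\label{lem}
For any $\HH$ and any agent $j$,
\begin{enumerate}
\item $j\le\blacksquare e$ iff $\hat e\subseteq R_j$, and $j\le e\star f$ iff $\hat e\times\hat f\subseteq S_j$;
\item $R_j$ and $S_j$ are open;
\item if $\HH$ is linked, then $j\le e\abr f$ iff $\dia{S_j}\hat f\subseteq\hat e$;
\item if $\HH$ is linked and $(m,n)\notin S_j$, then $\dia{S_j}\hat f\subseteq\hat e$ for some $e,f$ with $m\notin\hat e$ and $n\in\hat f$.
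\end{enumerate}
\end{lemma}

\begin{proof}
1. By \eqref{adj}, $m\in R_j$ iff $j\le\blacksquare m$, and $(m,n)\in S_j$ iff $j\le m\star n$. Being right adjoints, $\blacksquare$ and $\star$ preserve the meets $e=\bigsqcap\hat e$ and $f=\bigsqcap\hat f$ in each coordinate.

2. Let $j\le m\star n$. As $j$ is an atom, \eqref{ext} gives $e\le m$ and $f\le n$ with $j\le e\star f$. Thus $(m,n)\in\hat e\times\hat f\subseteq S_j$. The same argument with $\blacksquare$ applies to $R_j$.

3. The operation $\abr$ preserves meets in its second coordinate, so $j\le e\abr f$ iff $e\le j\br n$ for all $n\in\hat f$. Now use $j\br n=j\pdra n=\bigsqcap\dia{S_j}\{n\}$.

4. Since $j\br n\nleq m$, \eqref{ext} gives $c\ge j$ and $f\le n$ with $e:=c\br f\nleq m$. Then $j\le c\le e\abr f$, and item 3 applies.
\end{proof}

The axioms which we add to those of \cite{source} use two abbreviations:
\[
Zf:=(\bot\star f)\wedge(\tau\abr f),\qquad Gc:=(c\apdra\bot)\sqcup(c\mand\tau).
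\]
Let $\HH$ be linked. By the lemma, $j\le Zf$ iff $M\times\hat f\subseteq S_j$ and $\dia{S_j}\hat f=\varnothing$. Hence
\[
j\le Zf\quad\text{iff}\quad\hat f=\varnothing.
\]
By \eqref{adj}, $Gc\le f$ iff $c\le Zf$, so $G0=\bot$, and $Gc=\tau$ for $c\neq0$. We write $c\Rrightarrow e\le f$ for the inequality $Gc\sqcap e\le f$. It says that if some agent lies below $c$, then $\hat f\subseteq\hat e$.

\section{Interaction conditions}\label{sec:main}

In this section, we prove the main result. Table~\ref{tab:main} lists the conditions of \cite[Proposition 21]{source}, with the original numbering, written in terms of $R_j$ and $S_j$. Free variables are universally quantified.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|r|l|l|l|}
\hline
&\textbf{Name}&\textbf{Condition}&\textbf{Axiom}\\\hline
1&symmetric&$S_j\subseteq S_j^{-1}$&$e\star f\le f\star e$, or $c\apdra e\le c\pdra e$\\
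2&positively coherent&$R_j\subseteq L_j$&$\blacksquare f\wedge(e\abr f)\Rrightarrow e\le f$\\
3&negatively coherent&$L_j\subseteq R_j$&$e\star e\le\blacksquare e$\\
4&negatively preference-coherent&$S_j\subseteq R_j\times M$&$e\star f\le\blacksquare e\vee Zf$\\
5&positively preference-coherent&$R_j\times M\subseteq S_j$&$c\pdra\bot\le\Diamond c$\\
6&intransigent&$n\in R_j,\ (m,n)\in S_j\Rightarrow n\le m$&$\blacksquare e\le e\abr e$\\
7&equanimous&$R_j\times R_j\subseteq S_j$&$\blacksquare(e\sqcap f)\le e\star f$\\
8&globally indifferent&$M\times M\subseteq S_j$&$\top\le\bot\star\bot$\\
9&$I$ positively coherent with $S$&$jIi\Rightarrow S_j\subseteq S_i$&$(\dia{I^{-1}}c)\pdra f\le c\pdra f$\\
10&$I$ negatively coherent with $S$&$iIj\Rightarrow S_j\subseteq S_i$&$(\dia{I}c)\pdra f\le c\pdra f$\\
11&$I,R,S$ coherent&$jIi\Rightarrow R_j\times M\subseteq S_i$&$\blacksquare e\le[I](e\star\bot)$\\\hline
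\end{tabular}
\caption{The eleven conditions. The axioms are those of \cite{source}, except in rows 2 and 4.}
\label{tab:main}
\end{table}

\begin{proposition}\label{prop:main}
Let $\HH$ be any heterogeneous algebra, assumed to be linked for rows 2, 4 and 6. In each row of Table~\ref{tab:main}, the condition holds iff the axiom (in row 1, either axiom) is valid in $\HH$. All eleven equivalences also hold for frames.
\end{proposition}

\begin{proof}
An inequality $x\le y$ holds iff every upper bound of $y$ is an upper bound of $x$. So, by \eqref{adj}, the second axiom of row 1 and the axioms of rows 5, 9 and 10 are respectively equivalent to
\[
e\star f\le f\star e,\qquad\blacksquare e\le e\star\bot,\qquad e\star f\le[I](e\star f),\qquad e\star f\le[I^{-1}](e\star f).
\]
An inequality in $\CC$ holds iff every agent $j$ below its left side is below its right side. We read each axiom in this way, using Lemma~\ref{lem}.

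\smallskip\noindent
1, 4, 5, 7--11. Let $A\subseteq B$ be the inclusion displayed in the condition. For the same agents, the axiom says that
\[
U\subseteq A\quad\text{implies}\quad U\subseteq B,
\]
where $U=\hat e\times\hat f$ in rows 1, 4, 7, 9 and 10, $U=\hat e\times M$ in rows 5 and 11, and $U=M\times M$ in row 8. (In row 7, use $\blacksquare(e\sqcap f)=\blacksquare e\wedge\blacksquare f$; the instances with $U=\varnothing$ are trivially true.) Since $R_j$ and $S_j$ are open, $A$ is the union of the sets $U$ it contains, and \eqref{star} applies.

\smallskip\noindent
3. The axiom says that $R_j$ contains every $\hat e$ with $\hat e\times\hat e\subseteq S_j$. Since $S_j$ is open, the union of these sets $\hat e$ is $L_j$.

\smallskip\noindent
6. The axiom says that, if $(m,n)\in S_j$, then every basic neighbourhood $\hat e\subseteq R_j$ of $n$ contains $m$. Since $R_j$ is open, this is the condition, by \eqref{order}.

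\smallskip\noindent
2. The axiom says that $\hat f\subseteq R_j$ and $\dia{S_j}\hat f\subseteq\hat e$ imply $\hat f\subseteq\hat e$. This holds if $R_j\subseteq L_j$, because then $\hat f\subseteq\dia{S_j}\hat f$. If instead $m\in R_j\setminus L_j$, take $e,f$ from Lemma~\ref{lem}.4 with $n=m$, and shrink the neighbourhood $\hat f$ of $m$ into the open set $R_j$. Then $m\in\hat f\setminus\hat e$ refutes the axiom.
\end{proof}

\begin{remark}\label{rem:frames}
The changes in rows 2 and 4 are necessary. Consider two frames with $J=\{1,2\}$ and $I=\varnothing$:
\[
\begin{array}{llll}
\FF_1:&M=\{1,2\},&R_j=M,&S_j=\{(1,1),(2,2)\};\\[2pt]
\FF_2:&M=\{1,2,3\},&R_j=M\setminus\{j\},&S_j=R_j\times\{j\}.
\end{array}
\]
Their algebras are linked and, being finite, are their own canonical extensions. The frame $\FF_1$ satisfies condition 2, but the published axiom $\blacksquare e\le e\star e$ fails at $e=\bot$, where it reads $\top\le0$. The frame $\FF_2$ satisfies condition 4, but the published axiom $\Diamond c\le c\pdra\tau$ fails at $c=\top$, since $\Diamond\top=\{3\}$ and $\top\pdra\tau=\bot$.
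\end{remark}

\section{Further interaction conditions}\label{sec:further}

In this section, we turn to the eight conditions of \cite[Proposition 22]{source}. Table~\ref{tab:further} lists them in their original order. A condition is \emph{definable} over a class of algebras or frames if some set of axioms is valid in exactly those members of the class which satisfy it.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|r|l|l|l|}
\hline
&\textbf{Name}&\textbf{Condition}&\textbf{Axiom}\\\hline
12&transitive&$(m,n),(n,o)\in S_j\Rightarrow(m,o)\in S_j$&$(e\star f)\wedge(f\star g)\le(e\star g)\vee Zf$\\
13&reflexive&$M\subseteq L_j$&$e\abr f\Rrightarrow e\le f$\\
14&antisymmetric&$(m,n),(n,m)\in S_j\Rightarrow m\le n$&$(e\star f)\wedge(f\star e)\wedge\neg Ze\Rrightarrow e\le f$\\
15&single-stepped&$(m,n),(n,o)\in S_j\Rightarrow n\le m$&$e\star f\le(e\abr e)\vee Zf$\\
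16&Euclidean&$(m,n),(o,n)\in S_j\Rightarrow(m,o)\in S_j$&$(e\star f)\wedge(g\star f)\le(e\star g)\vee Zf$\\
17&unanimous&$S_j\subseteq S_i$&$e\star f\Rrightarrow\top\pdra f\le e$\\
18&bi-coherent&$R_j\times(M\setminus R_j)\subseteq S_j$&$\blacksquare g\wedge\neg\blacksquare f\wedge(e\abr f)\Rrightarrow e\le g$\\
19&reasonably ductile&$jIi\Rightarrow R_j\times(R_j\cap R_i)\subseteq S_i$&$\dia{I^{-1}}\blacksquare(e\sqcap f)\wedge\blacksquare f\le e\star f$\\\hline
\end{tabular}
\caption{The eight further conditions. The axioms in rows 12--18 are for linked algebras and frames.}
\label{tab:further}
\end{table}

\begin{proposition}\label{prop:further}
The axiom in row 19 defines its condition over all heterogeneous algebras. Each axiom in Table~\ref{tab:further} defines its condition over linked algebras and over frames.
\end{proposition}

\begin{proof}
We again read the axioms using Lemma~\ref{lem}.

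\smallskip\noindent
12, 16. The axiom in row 12 says that, if $\hat f\neq\varnothing$ and $S_j$ contains $\hat e\times\hat f$ and $\hat f\times\hat g$, then it contains $\hat e\times\hat g$. This follows from the condition by choosing $n\in\hat f$. Conversely, as $S_j$ is open, the axiom applies to small enough neighbourhoods $\hat e,\hat f,\hat g$ of $m,n,o$. For row 16, replace $\hat f\times\hat g$ by $\hat g\times\hat f$.

\smallskip\noindent
13. Repeat the proof of row 2 with $M$ in place of $R_j$.

\smallskip\noindent
14, 15. The first axiom says that $\hat f\subseteq\hat e$ for every nonempty box $\hat e\times\hat f\subseteq S_j\cap S_j^{-1}$. The second says that $\dia{S_j}\hat e\subseteq\hat e$ for every nonempty box $\hat e\times\hat f\subseteq S_j$. Each follows from its condition because $\hat e$ is an up-set. Conversely, apply the axiom to all small enough boxes around $(m,n)$, respectively $(n,o)$, and use \eqref{order}.

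\smallskip\noindent
17, 19. The first axiom says that a box contained in some $S_j$ is contained in every $S_i$. The second says that, if $jIi$, then a box contained in the open set $R_j\times(R_j\cap R_i)$ is contained in $S_i$; this uses only Lemma~\ref{lem}.1--2. In both cases \eqref{star} applies.

\smallskip\noindent
18. The axiom says that $\hat g\subseteq R_j$, $\hat f\nsubseteq R_j$ and $\dia{S_j}\hat f\subseteq\hat e$ imply $\hat g\subseteq\hat e$. This follows from the condition, which gives $R_j\subseteq\dia{S_j}\hat f$. If $(m,n)$ violates the condition, then the axiom fails for $e,f$ as in Lemma~\ref{lem}.4 and any $g$ with $m\in\hat g\subseteq R_j$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:further} shows that the frame constructions in the proof of \cite[Proposition 22]{source} do not preserve validity. For example, the map used there for reasonable ductility is injective on agents and identifies two issues $m_1,m_1'$, only one of which is relevant to the agent $j_1$. So $\Diamond j_1$ is not an inverse image, and taking inverse images is not a homomorphism.
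\end{remark}

The next proposition recovers items 1--7 of \cite[Proposition 22]{source} for arbitrary algebras. It also shows that the assumption made for rows 2, 4 and 6 in Proposition~\ref{prop:main} cannot be dropped.

\begin{proposition}\label{prop:undef}
None of the conditions 2, 4, 6 and 12--18 is definable over the class of all heterogeneous algebras, or even over the finite ones in which $\DD$ is Boolean.
\end{proposition}

\begin{proof}
For $k=1,2$, take the algebra $\FF_k^+$ of Remark~\ref{rem:frames} and redefine
\[
{\rhd}c=c\br e=\tau,\qquad{\blacktriangleright}e=e\abr f=\top,\qquad c\mand e=\bot.
\]
This preserves \eqref{adj} and leaves $I,R,S$ unchanged. The resulting algebra $\HH_1$ satisfies conditions 2, 6 and 12--17, and $\HH_2$ satisfies conditions 4 and 18. Swapping $1$ and $2$ in both sorts is an automorphism of $\HH_k$, so its fixed points form a subalgebra $\BB_k$. Every axiom valid in $\HH_k$ is valid in $\BB_k\times\BB_k$. Hence it suffices to refute the respective conditions in this product.

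The only agent of $\BB_k$ is $\top$. The only issue of $\BB_1$ is $a=\{1,2\}$, and there $\Diamond\top=a$. The issues of $\BB_2$ are $a$ and $b=\{3\}$, and there $\Diamond\top=b$. In both algebras, $\top\pdra n=\varnothing=\tau$ for every issue $n$. The product has two copies $n'=(n,\tau)$ and $n''=(\tau,n)$ of each issue. For its agent $j=(\top,0)$,
\[
\Diamond j=(\Diamond\top,\bot),\qquad j\pdra n'=(\tau,\bot),\qquad j\pdra n''=(\bot,\bot).
\]
Thus $S_j$ consists of all pairs except those of the form $(m',n')$.

For $k=1$, the issues $a',a''$ are incomparable and lie in $R_j$, and $S_j$ contains $(a',a'')$ and $(a'',a')$ but not $(a',a')$. This refutes conditions 2, 6 and 12--16. By symmetry, $(a',a')\in S_i$ for $i=(0,\top)$, which refutes condition 17. For $k=2$, we have $b'\in R_j$ and $a'\notin R_j$. So $(a',a'')\in S_j$ refutes condition 4, and $(b',a')\notin S_j$ refutes condition 18.
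\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

Reading agendas as open sets reduces the corrected correspondence result of \cite{source} to one lemma and elementary facts about neighbourhoods. Together with Propositions~\ref{prop:further} and~\ref{prop:undef}, it settles the status of all nineteen interaction conditions. Over arbitrary heterogeneous algebras, exactly nine are definable, namely 1, 3, 5, 7--11 and 19. Over linked algebras and over frames, all of them are.

\paragraph{The logic of frames.} The laws \eqref{adj} do not relate $\pdra$ to $\br$, or $\Diamond$ to $\rhd$, although on a frame each pair comes from a single relation. A natural next step is to axiomatize the inequalities valid on all frames. The completeness results of \cite{gpt,dgm2} for one-sorted Boolean languages offer a starting point.

\begin{thebibliography}{99}

\bibitem{source} W.~Conradie, K.~Manoorkar, A.~Palmigiano, A.~Tzimoulis, and N.~Wijnberg. Questions as cognitive filters. arXiv:2506.22735, version of June 2025.

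\bibitem{dgp} J.~M.~Dunn, M.~Gehrke, and A.~Palmigiano. Canonical extensions and relational completeness of some substructural logics. \emph{Journal of Symbolic Logic}, 70:713--740, 2005.

\bibitem{dgm} I.~D\"untsch, R.~Gruszczy\'nski, and P.~Mench\'on. Betweenness algebras. arXiv:2309.00159, 2023.

\bibitem{dgm2} I.~D\"untsch, R.~Gruszczy\'nski, and P.~Mench\'on. A mixed logic with binary operators. arXiv:2408.09581, 2024.

\bibitem{do} I.~D\"untsch and E.~Or{\l}owska. Beyond modalities: sufficiency and mixed algebras. In \emph{Relational Methods for Computer Science Applications}. Physica-Verlag, 2001.

\bibitem{gpt} G.~Gargov, S.~Passy, and T.~Tinchev. Modal environment for Boolean speculations. In \emph{Mathematical Logic and Its Applications}, pages 253--263. Plenum Press, 1987.

\bibitem{gh} M.~Gehrke and J.~Harding. Bounded lattice expansions. \emph{Journal of Algebra}, 238:345--371, 2001.

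\bibitem{goranko} V.~Goranko. Modal definability in enriched languages. \emph{Notre Dame Journal of Formal Logic}, 31:81--105, 1990.

\bibitem{greco} G.~Greco, M.~Ma, A.~Palmigiano, A.~Tzimoulis, and Z.~Zhao. Unified correspondence as a proof-theoretic tool. arXiv:1603.08204, 2016.

\bibitem{humberstone} I.~L.~Humberstone. Inaccessible worlds. \emph{Notre Dame Journal of Formal Logic}, 24:346--352, 1983.

\bibitem{jt} B.~J\'onsson and A.~Tarski. Boolean algebras with operators, Part I. \emph{American Journal of Mathematics}, 73:891--939, 1951.

\bibitem{sv} G.~Sambin and V.~Vaccaro. A new proof of Sahlqvist's theorem on modal definability and completeness. \emph{Journal of Symbolic Logic}, 54:992--999, 1989.

\end{thebibliography}
\end{document}
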